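\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{cex}[thm]{Counterexample}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RA}{\mathcal{A}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\AST}{\texttt{AST}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\f}[1]{\mathsf{#1}}

\title{Modular Almost-Sure Termination for Full Rewriting of Left-Linear Constructor Systems:\\ Shared Constructors, Hierarchies, and Usable Rules}
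\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Innermost almost-sure termination of probabilistic term rewrite systems is modular for unions that share constructors. For full rewriting, this was known only for linear non-overlapping systems, and hierarchical unions were left open. We study almost-sure termination (\AST) of full rewriting for left-linear constructor systems, which may overlap and duplicate. We determine the largest class of such \AST{} systems that contains the linear ones and is closed under shared constructor unions. It includes every \AST{} system whose rules are non-duplicating in expectation for suitable argument weights. The reason is a sharp inequality that bounds the termination probability of a function call by a product of powers of the termination probabilities of its arguments. Under explicit weight conditions, we then show how to verify a hierarchical union one module at a time. In particular, usable rules are sound for full \AST{} under these conditions if one uses linear interpretations over $\mathbb{N}$ with constructor coefficients at most~$1$. For a class of structurally recursive systems, our criteria are also necessary, and for rational probabilities they are decidable in polynomial time.
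\end{abstract}

\section{Introduction}

Termination provers can handle large term rewrite systems because they take them apart. Each group of mutually recursive functions gets its own argument, and this argument only has to consider the \emph{usable rules}, which compute the arguments of the recursive calls \cite{AG00}. Such a decomposition is natural for innermost rewriting. For full rewriting it is harder to justify, since termination is not even preserved by disjoint unions \cite{Toy87}. The modularity theory of \cite{Rus87,Gra94,Ohl94} eventually led to a usable rules theorem for full rewriting \cite{Urb04,GTSF06,HM07}, which closed much of the practical gap between the two strategies.

\emph{Probabilistic term rewrite systems} (PTRSs) \cite{BG05,ADY20} model randomized algorithms on algebraic data. A PTRS is \emph{almost-surely terminating} (\AST) if it terminates with probability $1$, however the start term, the redexes, and the rules are chosen. Kassing and Giesl \cite{KG25a} initiated the study of modularity for PTRSs. They proved that innermost \AST{} is modular for disjoint and for shared constructor unions. For full rewriting, they obtained modularity for linear non-overlapping systems, where innermost and full \AST{} coincide. They left hierarchical unions, where one system calls the functions of another, for future work. The gap is also visible in automated proofs. For full rewriting from arbitrary terms, the dependency pair framework of \cite{KG24,KG25b} requires non-duplicating rules and has no usable rules processor.

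The classical proofs do not carry over. They start with a minimal infinite rewrite sequence, but such sequences need not exist for PTRSs \cite[Sect.~4.1]{KG25a}. They replace a terminating argument by the finite list of its reducts, but an \AST{} term can have infinitely many reducts and a result of infinite expected size. Moreover, there is a new source of non-termination. A function may consume a part of a random data structure and then copy the computation that produces the rest. In this way, even a primitive recursive function turns a coin flipping loop into a supercritical branching process.

In this paper, we control this effect for left-linear constructor systems, which we call \emph{programs}. Programs may be non-deterministic and may duplicate unevaluated arguments. Our starting point is a quantitative statement. Suppose that a program is \AST{} and that its rules are non-duplicating in expectation when the $i$-th argument of each defined symbol $f$ is counted $\kappa(f,i)\geq 1$ times. Then in every extension of the program by new functions, the worst-case termination probability $\tau$ satisfies
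\[
\tau\bigl(f(t_1,\dots,t_n)\bigr)\;\geq\;\tau(t_1)^{\kappa(f,1)}\cdots\tau(t_n)^{\kappa(f,n)}.
\]
No assumption on the runtime of the $t_i$ or on the size of their results is needed. Hence, other modules can be treated as black boxes. The lemma behind this inequality also applies to recursive calls that are copied by their context, and this gives access to hierarchical unions.

\subsection*{Structure}
Section~\ref{sec:prelim} fixes our notation and Section~\ref{sec:copy} proves the inequality above. We treat shared constructor unions in Section~\ref{sec:shared} and hierarchical unions in Section~\ref{sec:hier}. Section~\ref{sec:limits} examines to what extent our conditions are necessary. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}. Two proofs are deferred to App.~\ref{app}.

\subsection*{Novel Contributions of the Paper}
All results concern full rewriting from arbitrary start terms.
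\begin{itemize}
\item We characterize the largest class of \AST{} programs that contains the linear ones and is closed under shared constructor unions (Thm.~\ref{thm:robust}). We call its members \emph{robust}.
\item Every \AST{} program that is non-duplicating in expectation for some weights is robust (Thm.~\ref{thm:power}). So \AST{} is modular for shared constructor unions of such programs. The same follows for all linear PTRSs, with arbitrary patterns and overlaps (Cor.~\ref{cor:shared}).
\item We prove two reduction theorems for hierarchical unions. The first removes the contexts of non-nested recursive calls, if these contexts have a finite bound on copying (Thm.~\ref{thm:context}). The second removes non-usable rules and filtered arguments, if the usable rules satisfy the weight condition and the filter hides no recursive call (Thm.~\ref{thm:slice}). This yields a usable rules theorem for linear interpretations with constructor coefficients at most $1$ (Cor.~\ref{cor:usable}).
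\item For a class of structurally recursive programs, these theorems are complete and robustness is a linear programming problem (Thm.~\ref{thm:complete}). Counterexamples show that our restrictions on weights and interpretations cannot be dropped.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We use the standard notation of term rewriting \cite{BN98} and the probabilistic setting of \cite{KG25a}.

\subsection{Probabilistic Term Rewriting}

A PTRS $\QQ$ is a countable set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ over a countable signature. Here $\ell$ is not a variable, all variables of the $r_j$ occur in $\ell$, and the $p_j>0$ add up to $1$. We abbreviate such a rule by $\ell\to\{p_j:r_j\}_j$ and write $\ell\to r$ for $\ell\to\{1:r\}$. It is \emph{linear} if $\ell$ and all $r_j$ are linear. If $t|_\pi=\ell\sigma$, then $t\to_\QQ\{p_j:t[r_j\sigma]_\pi\}_j$. The position $\pi$ is never restricted in this paper.

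A \emph{probability tree} is a finitely branching rooted tree where the edges leaving an inner node carry positive probabilities with sum $1$. Its \emph{run} is the random path that starts at the root and follows these probabilities. A \emph{rewrite sequence tree} ($\QQ$-RST) is a probability tree $\T$ whose nodes $v$ carry terms $t_v$. Each inner node $v$, with children $v_j$ and edge probabilities $p_j$, is labeled with a rule and a position that yield $t_v\to_\QQ\{p_j:t_{v_j}\}_j$. Leaves need not be normal forms. Let $|\T|$ be the probability that the run is finite, and let
\[
\tau_\QQ(t)=\inf\{\,|\T| \mid \T \text{ is a $\QQ$-RST with root term } t\,\}.
\]
The term $t$ is \AST{} if $\tau_\QQ(t)=1$, and $\QQ$ is \AST{} if all terms are. The latter does not depend on unused symbols of the signature \cite[Sect.~7.3]{KG25a}. A set of rules $\RA\subseteq\QQ$ is \emph{a.s.\ finite from $t$} if, in every $\QQ$-RST with root term $t$, the run almost surely (a.s.) contains only finitely many $\RA$-steps.

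The following elementary facts are proved in App.~\ref{app}.

\begin{lem}[Working with RSTs]\label{lem:basic}\leavevmode
\begin{enumerate}
\item If $t$ has the subterms $t_1,\dots,t_n$ at pairwise parallel positions, then $\tau_\QQ(t)\leq\prod_i\tau_\QQ(t_i)$. Subterms and reducts of \AST{} terms are \AST.
\item Let $X,Y$ be sets of inner nodes of a probability tree $\T$. Let $\T_v^X$ be the subtree with root $v$ where the first $X$-node on each path is turned into a leaf. Suppose that for every $v$, the run of $\T_v^X$ a.s.\ visits finitely many $Y$-nodes. Then a.s., if the run of $\T$ visits finitely many $X$-nodes, it visits finitely many $Y$-nodes.
\item Let $\varphi$ map the nodes of a probability tree to terms. Suppose that every inner node $v$ is either labeled with a step $\varphi(v)\to_\QQ\{p_j:\varphi(v_j)\}_j$, or is unlabeled and satisfies $\varphi(v_j)=\varphi(v)$ for all $j$ (a \emph{silent} node). If $\RA\subseteq\QQ$ is a.s.\ finite from the image of the root, then the run a.s.\ visits finitely many nodes labeled with $\RA$-steps.
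\end{enumerate}
\end{lem}

\subsection{Programs and their Unions}

A \emph{program} is a PTRS $\PP$ over a signature $\Sigma=\Sigma_D\uplus\Sigma_C$ of \emph{defined symbols} and \emph{constructors} whose left-hand sides are linear and basic. A term is \emph{basic} if its root is in $\Sigma_D$ and all its other function symbols are in $\Sigma_C$. We allow defined symbols without rules.

Two programs are \emph{compatible} if every common symbol is a constructor of both, or is defined in both by the same rules. If all common symbols are constructors, we speak of a \emph{shared constructor union}. A program $\PP=\PP_0\cup\PP_1$ is a \emph{hierarchical union} with \emph{top symbols} $F\subseteq\Sigma_D$ if $\PP_1$ consists of the rules whose left-hand sides have a root in $F$, and no symbol of $F$ occurs in $\PP_0$.

An \emph{extension} of a program $\PP$ over $\Sigma$ is a PTRS $\QQ\supseteq\PP$ over a signature containing $\Sigma$ such that no left-hand side of $\QQ\setminus\PP$ has its root in $\Sigma$. The new rules are otherwise arbitrary. In particular, they may call the functions of $\PP$.

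\section{Copying Random Computations}\label{sec:copy}

The following system is used in \cite[Sect.~5.2]{KG25a} to discuss start terms. Viewed as a union, it shows the problem that we have to solve.

\begin{cex}[Lazy Copying]\label{cex:lazy}
Consider the two programs
\[
\f{f}(\f{s}(x))\to\f{c}(\f{f}(x),\f{f}(x))
\qquad\text{and}\qquad
\f{g}\to\{\tfrac34:\f{s}(\f{g}),\ \tfrac14:\f{0}\}.
\]
Both are \AST{} and they only share a constructor. In their union, $\f{f}(\f{g})$ produces two copies of itself with probability $\frac34$. So the union is not \AST.
\end{cex}

Here, the deeper a part of the input lies, the more often it is copied. We rule this out by assigning weights to argument positions such that constructors do not increase the weight. The weight $0$ will be needed in Section~\ref{sec:slice}.

\begin{defi}[Weights, Balanced Programs]\label{def:weights}
A \emph{weight function} $\kappa$ assigns a number $\kappa(f,i)\in\{0\}\cup[1,\infty)$ to every symbol $f$ and argument index $i$, where $\kappa(c,i)\in\{0,1\}$ for constructors $c$. The weight of a position in a term is given by
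\[
\kappa[t,\varepsilon]=1,\qquad \kappa[f(t_1,\dots,t_n),i.\pi]=\kappa(f,i)\cdot\kappa[t_i,\pi].
\]
A position is \emph{visible} if its weight is non-zero, and hence at least $1$. Let $\kappa_x(t)$ be the sum of the weights of all occurrences of the variable $x$ in $t$. A rule $\ell\to\{p_j:r_j\}_j$ is \emph{$\kappa$-balanced} if
\[
\kappa_x(\ell)\;\geq\;\textstyle\sum_j p_j\cdot\kappa_x(r_j)\qquad\text{for all variables } x.
\]
A program is \emph{balanced} if all its rules are $\kappa$-balanced for some $\kappa$ that never takes the value $0$.
\end{defi}

Linear programs are balanced with all weights equal to $1$. So is the duplicating program $\f{f}(\f{s}(x))\to\{\frac12:\f{c}(\f{f}(x),\f{f}(x)),\ \frac12:\f{0}\}$. For $\f{d}(x)\to\f{c}(x,x)$, one takes $\kappa(\f{d},1)=2$. The weights do not have to prove termination, and they do not bound the size of results.

\begin{thm}[Termination Probability of Function Calls]\label{thm:power}
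Let the program $\PP$ over $\Sigma$ be \AST{} and balanced with the weight function $\kappa$. For every extension $\QQ$ of $\PP$, every $f\in\Sigma$, and all terms $t_1,\dots,t_n$ over the signature of $\QQ$, we have
\[
\tau_\QQ\bigl(f(t_1,\dots,t_n)\bigr)\;\geq\;\prod_{i=1}^n\tau_\QQ(t_i)^{\kappa(f,i)}.
\]
\end{thm}

By Lemma~\ref{lem:basic}(i), equality holds for $\f{d}(x)\to\f{c}(x,\dots,x)$ if $\kappa(\f{d},1)$ is the number of copies. For the proof, we first replace the unknown rules of $\QQ$ by rules of a very simple form.

\subsection{From Extensions to Generators}

\begin{defi}[Generator]
Let $B$ be a countable set of fresh constants. A \emph{data term} is a ground term over $\Sigma_C\cup B$. A \emph{generator} for $\PP$ is a program $\GG$ with the defined symbols $B$ and the constructors $\Sigma_C$. So its rules have the form $b\to\{p_j:r_j\}_j$ for data terms $r_j$.
\end{defi}

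Every extension $\QQ$ of $\PP$ induces a generator $\GG_\QQ$. It has a constant $\langle u\rangle$ for every term $u$ that is a variable or whose root is not in $\Sigma_C$. For any term $t$, let the data term $\widehat{t}$ result from replacing all maximal such subterms $u$ by $\langle u\rangle$. The rules of $\GG_\QQ$ are $\langle u\rangle\to\{p_j:\widehat{u_j}\}_j$ for all steps $u\to_\QQ\{p_j:u_j\}_j$. Let $\dec$ replace every $\langle u\rangle$ by $u$, so that $\dec(\widehat{t}\,)=t$.

\begin{lem}[Abstraction]\label{lem:abs}
We have $\tau_{\GG_\QQ}(\langle u\rangle)\geq\tau_\QQ(u)$. Moreover, $\tau_\QQ(\dec(s))\geq\tau_{\PP\cup\GG_\QQ}(s)$ for every ground term $s$ over $\Sigma\cup B$.
\end{lem}

\begin{proof}
Applying $\dec$ turns a $\GG_\QQ$-RST into a $\QQ$-RST, which gives the first claim.

For the second, it suffices to lift each step $\dec(s)\to_\QQ\{p_j:t_j\}_j$ to a step $s\to_{\PP\cup\GG_\QQ}\{p_j:s_j\}_j$ with $\dec(s_j)=t_j$. If the redex lies within a term $u$ that comes from a constant $\langle u\rangle$, we use the corresponding rule of $\GG_\QQ$. Otherwise, the root of the redex is a symbol of $\Sigma$ at a position $\pi$ of $s$, so the rule belongs to $\PP$. Below the root, its left-hand side $\ell$ contains only constructors and variables. No constant $\langle u\rangle$ stands for a term with a constructor at the root. Hence, all function symbols of $\ell$ are already present in $s|_\pi$. As $\ell$ is linear, it matches $s|_\pi$, and we apply the same rule there.
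\end{proof}

\subsection{The Copying Lemma}

The next lemma is the core of the paper. We state it without terms, because we will use it in two different ways. Let $|r|_b$ be the number of occurrences of $b$ in $r$.

\begin{defi}[Token Tree]\label{def:token}
Let $\GG$ be a generator. A \emph{token tree} for $\GG$ is a probability tree where each node $v$ has its own finite set $I_v$ of \emph{tokens}. Every token $o$ has a \emph{type} $b(o)\in B$ and a \emph{weight} $w(o)\in[1,\infty)$. Every token at a child of $v$ is the \emph{successor} of exactly one token of $I_v$. Each inner node $v$, with children $v_j$ and probabilities $p_j$, is of one of two kinds.
\begin{description}
\item[Copy node.] All successors of a token $o\in I_v$ have the type $b(o)$. If $w_j$ is their total weight in $I_{v_j}$, then $\sum_j p_jw_j\leq w(o)$.
\item[Generator node.] There is one \emph{active} token $o\in I_v$ and a rule $b(o)\to\{p_j:r_j\}_j$ of $\GG$. For all $j$ and $b\in B$, the successors of $o$ in $I_{v_j}$ with type $b$ have a total weight of at most $w(o)\cdot|r_j|_b$. Every other token has exactly one successor in each $I_{v_j}$, with unchanged type and weight.
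\end{description}
\end{defi}

So the decision when to copy a token may depend on the whole history, and the numbers of copies of different tokens may be correlated arbitrarily.

\begin{lem}[Copying Lemma]\label{lem:copy}
In a token tree whose root has the tokens $I$, the run visits only finitely many generator nodes with a probability of at least $\prod_{o\in I}\tau_\GG(b(o))^{w(o)}$.
\end{lem}

\begin{proof}[Proof Sketch]
We approximate $\tau_\GG$ from below by a transfinite sequence $(q_\alpha)$ and give each token an ordinal rank $\alpha(o)$ that decreases at generator steps. Up to an arbitrarily small error, $\prod_o q_{\alpha(o)}(b(o))^{w(o)}$ is a submartingale. At copy nodes, this is due to the convexity of $q^w$ in $w$. At generator nodes, it is due to its convexity in $q$, which requires $w\geq1$. This bounds the probability of running out of ranks. If that does not happen, then K\"onig's Lemma a.s.\ applies. The complete proof is in App.~\ref{app}.
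\end{proof}

\begin{lem}[Visible Generator Steps]\label{lem:visible}
Let $\GG$ be a generator for a program $\PP$ and let $\kappa$ be a weight function. Let $\T$ be a $(\PP\cup\GG)$-RST with root term $s$ where all $\PP$-steps at visible positions use $\kappa$-balanced rules. Then the run contains only finitely many $\GG$-steps at visible positions with a probability of at least
\[
\prod_{\pi\ \text{visible in } s,\ s|_\pi\in B}\tau_\GG(s|_\pi)^{\kappa[s,\pi]}.
\]
\end{lem}

\begin{proof}
We turn $\T$ into a token tree and apply Lemma~\ref{lem:copy}. The tokens at $v$ are the visible occurrences of constants from $B$ in $t_v$, with the weights of their positions. A step at an invisible position changes no token, so it gives a copy node. A $\GG$-step at a visible position gives a generator node, because constructors have the weights $0$ or $1$.

Now consider a step with $\ell\to\{p_j:r_j\}_j\in\PP$ and the substitution $\sigma$ at a visible position $\pi$. Tokens outside the redex are unchanged. A token inside the redex lies at some position $\pi'$ of $x\sigma$ for a variable $x$ of $\ell$. Its successors are its visible copies. With $a=\kappa[t_v,\pi]\cdot\kappa[x\sigma,\pi']$, its weight is $a\cdot\kappa_x(\ell)$, and its successors in the $j$-th child have the total weight $a\cdot\kappa_x(r_j)$. Every token in $r_j\sigma$ arises in this way, because $\kappa_x(r_j)>0$ implies $\kappa_x(\ell)>0$. Since the rule is balanced, we have a copy node.
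\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:power}]
Let $\GG=\GG_\QQ$ and let $\T$ be a $(\PP\cup\GG)$-RST with root term $f(\widehat{t_1},\dots,\widehat{t_n})$. All positions are visible, and the constants in $\widehat{t_i}$ have the weight $\kappa(f,i)$. By Lemmas~\ref{lem:visible}, \ref{lem:abs}, and \ref{lem:basic}(i), the run has finitely many $\GG$-steps with a probability of at least
\[
\prod_{i=1}^n\Bigl(\prod_{\langle u\rangle\text{ in }\widehat{t_i}}\tau_\QQ(u)\Bigr)^{\kappa(f,i)}\;\geq\;\prod_{i=1}^n\tau_\QQ(t_i)^{\kappa(f,i)},
\]
where the inner product ranges over occurrences. A subtree of $\T$ without $\GG$-steps is a $\PP$-RST if we read the constants of $B$ as variables. Its run is a.s.\ finite, as $\PP$ is \AST. By Lemma~\ref{lem:basic}(ii), almost every run with finitely many $\GG$-steps is finite. So the product is a lower bound on $|\T|$, and Lemma~\ref{lem:abs} yields the claim.
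\end{proof}

\section{Shared Constructor Unions}\label{sec:shared}

By Counterex.~\ref{cex:lazy}, \AST{} is too weak as a specification of a module. One also needs a guarantee for arguments that are computed elsewhere.

\begin{defi}[Robustness]
A symbol $f$ \emph{preserves \AST{}} in a PTRS $\QQ$ if $f(t_1,\dots,t_n)$ is \AST{} whenever all $t_i$ are. A program over $\Sigma$ is \emph{robust} if every $f\in\Sigma$ preserves \AST{} in every extension of the program.
\end{defi}

Robust programs are \AST{} by induction on terms. By Thm.~\ref{thm:power}, balanced \AST{} programs are robust. Applying this to the empty program over $\{f\}$ shows that a symbol $f$ without rules preserves \AST{} in every PTRS. In particular, a generator is \AST{} as soon as all constants of $B$ are.

\begin{thm}[The Largest Modular Class]\label{thm:robust}
The union of two compatible robust programs is robust. For every program $\PP$, the following are equivalent:
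\begin{enumerate}
\item $\PP$ is robust.
\item $\PP\cup\PP'$ is \AST{} for every robust program $\PP'$ that is compatible with $\PP$.
\item $\PP\cup\GG$ is \AST{} for every \AST{} generator $\GG$ for $\PP$.
\item For every \AST{} generator $\GG$ for $\PP$, every term $f(d_1,\dots,d_n)$ with $f\in\Sigma_D$ and data terms $d_i$ is \AST{} w.r.t.\ $\PP\cup\GG$.
\end{enumerate}
Thus, the robust programs are the largest class of \AST{} programs that contains all linear \AST{} programs and is closed under shared constructor unions.
\end{thm}

\begin{proof}
An extension of the union of two compatible programs is an extension of each of them. This proves the first claim and (i)$\Rightarrow$(ii). An \AST{} generator is linear and therefore robust by Thm.~\ref{thm:power}, which gives (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(iv) is trivial.

For (iv)$\Rightarrow$(i), let $\QQ$ extend $\PP$ and let $t_1,\dots,t_n$ be \AST{} w.r.t.\ $\QQ$. Constructors preserve \AST, so let $f\in\Sigma_D$. Restrict $\GG_\QQ$ to the constants $\langle u\rangle$ where $u$ is \AST. By Lemma~\ref{lem:basic}(i), only these constants occur in their right-hand sides and in the $\widehat{t_i}$. By Lemma~\ref{lem:abs}, the restriction is an \AST{} generator. So $f(\widehat{t_1},\dots,\widehat{t_n})$ is \AST{} by (iv), and $f(t_1,\dots,t_n)$ is \AST{} by Lemma~\ref{lem:abs}.

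Finally, the robust programs have the stated closure properties, and every member of a class with these properties satisfies (iii).
\end{proof}

Symbols that occur in no rule do not affect robustness. They can be added because they preserve \AST, and they can be removed by (iii). We use this tacitly from now on.

The following corollary removes the requirement of non-overlapping rules from the result of \cite[Sect.~7.2]{KG25a}, and for programs it also admits duplication.

\begin{cor}[Modularity of \AST{} for Shared Constructor Unions]\label{cor:shared}
Let $\PP_1$ and $\PP_2$ be
\begin{enumerate}
\item compatible balanced programs, or
\item arbitrary linear PTRSs where no root of a left-hand side of one system occurs in the other.
\end{enumerate}
Then $\PP_1\cup\PP_2$ is \AST{} iff both $\PP_1$ and $\PP_2$ are \AST.
\end{cor}

\begin{proof}
Only the ``if'' direction needs a proof. Case (i) follows from Thm.~\ref{thm:power} and~\ref{thm:robust}.

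For (ii), we use a variant of Thatte's translation \cite{Tha85}. For every root $g$ of a left-hand side of a linear PTRS $\QQ$, take a fresh constructor $\overline{g}$ and add the rule $g(x_1,\dots,x_n)\to\overline{g}(x_1,\dots,x_n)$. Replace $g$ by $\overline{g}$ below the roots of all left-hand sides. This yields a linear program $\overline{\QQ}$.

Every $\QQ$-step is simulated by steps with the added rules at the pattern positions, followed by one step with the modified rule. So if $\overline{\QQ}$ is \AST, then so is $\QQ$. Conversely, erasing the bars maps a $\overline{\QQ}$-step to a $\QQ$-step or, for the added rules, to a silent step. As there is no infinite sequence of steps with added rules only, Lemma~\ref{lem:basic}(iii) shows that $\overline{\QQ}$ is \AST{} if $\QQ$ is. Since $\overline{\PP_1\cup\PP_2}=\overline{\PP_1}\cup\overline{\PP_2}$, the claim follows from (i).
\end{proof}

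\section{Hierarchical Unions}\label{sec:hier}

Many useful programs are not balanced. For instance, multiplication copies one argument arbitrarily often. We now show how to build such robust programs layer by layer.

\begin{exa}\label{ex:running}
Our running example is the following program. It is overlapping and duplicating, and it is not balanced.
\begin{align*}
\f{plus}(\f{0},y)&\to y & \f{plus}(\f{s}(x),y)&\to\f{s}(\f{plus}(x,y))\\
\f{times}(\f{0},y)&\to\f{0} & \f{times}(\f{s}(x),y)&\to\f{plus}(y,\f{times}(x,y))\\
\f{dbl}(x)&\to\f{plus}(x,x) & \f{gen}&\to\{\tfrac12:\f{0},\ \tfrac12:\f{s}(\f{dbl}(\f{gen}))\}
\end{align*}
\begin{align*}
\f{walk}(\f{s}(x),y)&\to\{\tfrac12:\f{walk}(x,\f{times}(y,\f{gen})),\ \tfrac12:\f{walk}(\f{plus}(\f{s}(\f{s}(\f{0})),x),y)\}\\
\f{walk}(\f{s}(x),y)&\to\{\tfrac12:\f{plus}(\f{walk}(x,y),\f{walk}(x,y)),\ \tfrac12:y\}
\end{align*}
\end{exa}

Throughout this section, $\PP=\PP_0\cup\PP_1$ is a hierarchical union over $\Sigma$ with top symbols $F$. The functions of $\PP_0$ can occur above a recursive call (Section~\ref{sec:context}) or below it (Section~\ref{sec:slice}).

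\subsection{Removing the Contexts of Recursive Calls}\label{sec:context}

Dependency pairs discard the context of a recursive call. For full \AST, this is unsound.

\begin{cex}[Contexts Matter, {\cite[Sect.~4.1]{KG25a}}]\label{cex:context}
Let $\PP_0$ consist of $\f{d}(x)\to\f{c}(x,x)$ and let $\PP_1$ consist of $\f{g}\to\{\frac34:\f{d}(\f{g}),\ \frac14:\f{0}\}$. Both are robust. In their union, $\f{g}$ doubles with probability $\frac34$, so it is not \AST.
\end{cex}

It suffices to remember a single number about the context.

\begin{defi}[Copy Bound, Call Rules]\label{def:call}
A \emph{copy bound} $\mu$ assigns a value $\mu(g,i)\in\{1,2,\dots\}\cup\{\infty\}$ to all arguments of all $g\in\Sigma\setminus F$, with the value $1$ for constructors, such that all rules of $\PP_0$ are $\mu$-balanced. Here, $\mu[t,\pi]$ and balancedness are defined as in Def.~\ref{def:weights}.

We call $\PP_1$ \emph{flat} w.r.t.\ $\mu$ if every occurrence of an $F$-symbol at a position $\pi$ of a right-hand side term $r$ has no $F$-symbol above it and satisfies $\mu[r,\pi]<\infty$. Then let $r^\sharp=\f{com}_m(a_1,\dots,a_m)$, where the list contains $\mu[r,\pi]$ copies of $r|_\pi$ for each such $\pi$, and the $\f{com}_m$ are fresh constructors. The \emph{call rules} are
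\[
\PP_1^\sharp=\bigl\{\ell\to\{p_j:r_j^\sharp\}_j \;\big|\; \ell\to\{p_j:r_j\}_j\in\PP_1\bigr\}.
\]
\end{defi}

Setting $\mu(g,i)=\infty$ for all defined $g$ always gives a copy bound. For linear $\PP_0$, one can set all values to $1$.

\begin{thm}[From Call Rules to Hierarchical Unions]\label{thm:context}
Let $\PP_1$ be flat w.r.t.\ a copy bound $\mu$. If $\PP_0\cup\PP_1^\sharp$ is robust, then $\PP_0\cup\PP_1$ is robust.
\end{thm}

\begin{proof}
We check Thm.~\ref{thm:robust}(iv). Let $\GG$ be an \AST{} generator. Then $\PP_0\cup\PP_1^\sharp\cup\GG$ is \AST, and so is its subset $\PP_0\cup\GG$. Let $\T$ be a $(\PP\cup\GG)$-RST with root term $f(d_1,\dots,d_n)$ for data terms $d_i$. By Lemma~\ref{lem:basic}(ii), it suffices to show that the run a.s.\ contains finitely many $\PP_1$-steps. If $f\notin F$, there are none. So let $f\in F$.

A \emph{call} is a ground term over $\Sigma\cup B$ that has an $F$-symbol at the root and nowhere else. We define a second generator $\HH$ with a constant $[a]$ for every call $a$ and the following rules:
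\begin{itemize}
\item $[a]\to\{p_j:[a_j]\}_j$ for every step $a\to_{\PP_0\cup\GG}\{p_j:a_j\}_j$;
\item $[\ell\sigma]\to\{p_j:\f{com}_{m_j}([a_{j,1}\sigma],\dots,[a_{j,m_j}\sigma])\}_j$ for every call $\ell\sigma$ and every call rule\\ $\ell\to\{p_j:\f{com}_{m_j}(a_{j,1},\dots,a_{j,m_j})\}_j$.
\end{itemize}
Erasing the square brackets turns an $\HH$-RST into a $(\PP_0\cup\PP_1^\sharp\cup\GG)$-RST. So $\HH$ is \AST.

We now turn $\T$ into a token tree for $\HH$. We maintain the invariant that no $F$-symbols are nested in $t_v$ and that their positions $\pi$ satisfy $\mu[t_v,\pi]<\infty$. Each such position is a token with the type $[t_v|_\pi]$ and the weight $\mu[t_v,\pi]$. There are three kinds of steps.

A step strictly below an $F$-symbol uses $\PP_0\cup\GG$. It changes the type of one token according to a rule of the first form and keeps all weights. This is a generator node.

A step at an $F$-symbol replaces a call $\ell\sigma$ of weight $w$ by $r_j\sigma$. As the terms $x\sigma$ contain no $F$-symbols, the new tokens are at the positions $\pi$ of $F$-symbols in $r_j$, and they have the weights $w\cdot\mu[r_j,\pi]$. By flatness, the invariant is preserved. By the definition of $r_j^\sharp$, this is a generator node for a rule of the second form.

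Any other step uses $\PP_0\cup\GG$, whose rules contain no $F$-symbols. So a token is either outside the redex and unchanged, or it lies in $x\sigma$ for a variable $x$ of the applied rule $\ell\to\{p_j:r_j\}_j\in\PP_0$. In the latter case, $\mu_x(\ell)$ is finite by the invariant. By balancedness, all $\mu_x(r_j)$ are finite, which preserves the invariant. As in the proof of Lemma~\ref{lem:visible}, we have a copy node.

By Lemma~\ref{lem:copy}, the run a.s.\ visits finitely many generator nodes. These include all $\PP_1$-steps.
\end{proof}

As a first application, we get a modularity theorem in the classical style.

\begin{cor}[Modularity of \AST{} for Hierarchical Unions]\label{cor:hier}
Let $\PP_0$ be linear, let $\PP_1$ be balanced, and let all subterms of right-hand sides with a root in $F$ be basic. Then $\PP_0\cup\PP_1$ is \AST{} iff both $\PP_0$ and $\PP_1$ are \AST.
\end{cor}

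\begin{proof}
If both programs are \AST, they are robust by Thm.~\ref{thm:power}. Take the copy bound $1$. Consider a $(\PP_1^\sharp\cup\GG)$-RST that starts with a call. Using the original rules instead of the call rules gives a $(\PP_1\cup\GG)$-RST of the same shape, since corresponding terms contain the same calls at parallel positions. So $\PP_1^\sharp$ is robust by Thm.~\ref{thm:robust}(iv). Its rules share only constructors with $\PP_0$. Now apply Thm.~\ref{thm:robust} and~\ref{thm:context}. The converse is trivial.
\end{proof}

By Counterex.~\ref{cex:context}, it would not suffice that $\PP_0$ is balanced.

\subsection{Usable Rules}\label{sec:slice}

Next, we delete the arguments and rules that are irrelevant for the recursion.

\begin{defi}[Usable Rules, Slice]
Let $\kappa$ be a weight function. The \emph{usable rules} $\UU$ are the smallest subset of $\PP$ that contains $\PP_1$ and that contains all rules of $g$ whenever $g$ occurs at a visible position in a right-hand side of $\UU$.

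The \emph{filtered term} $t^\kappa$ results from $t$ by replacing all arguments of weight $0$ by a fresh constant $\diamond$. Rules are filtered termwise, and $\UU^\kappa$ is called the \emph{slice}.
\end{defi}

If all rules of $\UU$ are $\kappa$-balanced, then every variable that is visible on a right-hand side is visible on the left. So the slice is a PTRS, and it rewrites filtered terms to filtered terms. We also have to ensure that recursive calls cannot move into the deleted arguments.

\begin{defi}[Covering]\label{def:cover}
For a set $W$ of pairs $(g,i)$, a \emph{$W$-position} of a term is a position whose path from the root only enters arguments in $W$. We say that $\kappa$ \emph{covers} $F$ if there is a set $W$ of pairs with $\kappa(g,i)\neq0$ such that for all rules $\ell\to\{p_j:r_j\}_j$ of $\UU$:
\begin{enumerate}[label=(\alph*)]
\item all $F$-symbols of the $r_j$ are at $W$-positions, and
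\item if a variable is at a $W$-position of $\ell$, then all its occurrences in the $r_j$ are at $W$-positions.
\end{enumerate}
\end{defi}

This holds automatically in two cases. If $\kappa$ has no zeros, let $W$ contain all pairs. If $\PP_1$ consists of call rules and $\kappa(\f{com}_m,i)=1$ for all $m$ and $i$, let $W$ contain just the pairs $(\f{com}_m,i)$. In general, the following theorem also permits nested recursion.

\begin{thm}[From Slices to Hierarchical Unions]\label{thm:slice}
Let $\RA\subseteq\PP_1$ and let $\kappa$ be a weight function that covers $F$ such that all usable rules are $\kappa$-balanced. Suppose that in the slice $\UU^\kappa$, the rules $\RA^\kappa$ are a.s.\ finite from every filtered term. If $\PP\setminus\RA$ is robust, then $\PP$ is robust.
\end{thm}

\begin{proof}
Again, we check Thm.~\ref{thm:robust}(iv). Let $\GG$ be an \AST{} generator and let $\T$ be a $(\PP\cup\GG)$-RST with root term $f(d_1,\dots,d_n)$ for data terms $d_i$. The system $(\PP\setminus\RA)\cup\GG$ is \AST. So by Lemma~\ref{lem:basic}(ii), it suffices to show that the run a.s.\ contains finitely many $\RA$-steps. We may assume $f\in F$. Then all terms of $\T$ have the following properties:
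\begin{enumerate}[label=(I\arabic*)]
\item If $g\in\Sigma_D$ occurs at a visible position, then all rules of $g$ are usable.
\item All $F$-symbols occur at $W$-positions.
\end{enumerate}
Both hold at the root and are unaffected by $\GG$-steps. Consider a $\PP$-step that replaces $\ell\sigma$ by $r_j\sigma$ at position $\pi$.

For (I1), we may assume that $\pi$ is visible. Then the rule is usable and hence balanced. A visible defined symbol of $r_j\sigma$ is either visible in $r_j$, so that its rules are usable by definition, or it is visible in $x\sigma$ for some $x$ with $\kappa_x(r_j)>0$. In that case, $\kappa_x(\ell)>0$ and it was already visible before the step.

For (I2), if $\pi$ is not a $W$-position, then the redex contains no $F$-symbol. So the rule is from $\PP_0$ and creates none. If $\pi$ is a $W$-position, then it is visible, the rule is usable, and (I2) is preserved by conditions (a) and (b).

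By (I1) and Lemma~\ref{lem:visible}, the run a.s.\ visits the set $X$ of nodes with visible $\GG$-steps only finitely often. Consider a tree $\T_v^X$. Map each of its nodes $u$ to $t_u^\kappa$, where the constants of $B$ are read as variables. Steps at invisible positions become silent. Steps at visible positions become $\UU^\kappa$-steps, by (I1) and because $(t\sigma)^\kappa=t^\kappa\sigma^\kappa$ for the filtered substitution $\sigma^\kappa$. By (I2), all $\RA$-steps are visible and thus become $\RA^\kappa$-steps. By Lemma~\ref{lem:basic}(iii), the run of $\T_v^X$ a.s.\ has finitely many $\RA$-steps. By Lemma~\ref{lem:basic}(ii), the same holds for $\T$.
\end{proof}

So if the weight conditions hold and $\PP_0$ is robust, one can take $\RA=\PP_1$ and prove \AST{} of the slice with any technique. If the slice is linear and non-overlapping, then innermost \AST{} of the slice suffices \cite[Sect.~4.1]{KG25a}, even if $\PP$ has neither property. Alternatively, one interpretation can provide both the weights and the termination argument.

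\begin{cor}[Usable Rules for Full \AST]\label{cor:usable}
Let $\RA\subseteq\PP_1$ be finite. Let $\Pol(f)=e_f+\sum_i\kappa(f,i)\cdot x_i$ be an interpretation with $e_f,\kappa(f,i)\in\mathbb{N}$, where $\kappa(c,i)\leq1$ for all constructors $c$ and $\kappa$ covers $F$. Suppose that the following inequalities hold for all values of the variables in $\mathbb{N}$:
\begin{enumerate}
\item $\Pol(\ell)\geq\sum_jp_j\cdot\Pol(r_j)$ for every usable rule $\ell\to\{p_j:r_j\}_j$;
\item for every rule of $\RA$, $\Pol(\ell)>\Pol(r_j)$ for some fixed $j$.
\end{enumerate}
If $\PP\setminus\RA$ is robust, then $\PP$ is robust and hence \AST.
\end{cor}

\begin{proof}
The coefficient of $x$ in $\Pol(t)$ is $\kappa_x(t)$. So by (i), all usable rules are $\kappa$-balanced. We have $\Pol(t^\kappa)=\Pol(t)$, so (i) and (ii) carry over to the slice. Consider a $\UU^\kappa$-RST that starts with a filtered term, and give all variables and $\diamond$ the value $0$. Every step is at a position of some weight $w\geq1$ and changes the value of the term by $w\cdot(\Pol(r_j\sigma)-\Pol(\ell\sigma))$.

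By (i), the values along the run form a non-negative supermartingale. It converges a.s.\ and has integer values, so it is eventually constant. By (ii), each $\RA^\kappa$-step decreases the value with a probability of at least $p$, where $p>0$ is the least probability in $\RA$. By L\'evy's extension of the Borel--Cantelli Lemmas \cite[Sect.~12.15]{Wil91}, almost every run with infinitely many $\RA^\kappa$-steps has infinitely many decreases. Hence, such runs have probability $0$ and Thm.~\ref{thm:slice} applies.
\end{proof}

This yields the following procedure for a finite program. Traverse the strongly connected components of its call graph from the bottom up. Replace the current component by its call rules if it is flat w.r.t.\ some copy bound. Then remove its rules by repeated use of Cor.~\ref{cor:usable} or Thm.~\ref{thm:slice}. Each application may use a different interpretation.

\begin{exa}
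For Ex.~\ref{ex:running}, take the copy bound $1$ for both arguments of $\f{plus}$, $2$ for $\f{dbl}$, and $\infty$ for $\f{times}$. Let $\Pol(\f{0})=0$ and $\Pol(\f{s})=x_1+1$, and interpret $\f{com}_m$ as the sum of its arguments.

The call rules of $\f{plus}$, of $\f{dbl}$, and of $\f{times}$ are removed by interpreting the respective symbol as $x_1+1$. The call rule $\f{gen}\to\{\frac12:\f{com}_0,\ \frac12:\f{com}_2(\f{gen},\f{gen})\}$ is removed with $\Pol(\f{gen})=1$. Finally, let $\Pol(\f{walk})=x_1$ and $\Pol(\f{plus})=x_1+x_2$. Besides the call rules of $\f{walk}$, only the $\f{plus}$-rules are usable, and they preserve the value. For the call rules, we have
\[
x+1\geq\tfrac12\cdot x+\tfrac12\cdot(x+2)\qquad\text{and}\qquad x+1\geq\tfrac12\cdot2x+\tfrac12\cdot0,
\]
each with one strictly decreasing branch. So the program is robust. If the probability of the recursive branch of $\f{gen}$ is increased by any amount, it is no longer \AST.
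\end{exa}

\section{Completeness and Limits}\label{sec:limits}

\subsection{Structural Recursion}

We now show that for structural recursion, the weight condition describes robustness exactly. The \emph{call graph} has an edge from $f$ to $g$ if the defined symbol $g$ occurs in a right-hand side of an $f$-rule. We write $f\sim g$ if $f$ and $g$ lie in the same strongly connected component.

\begin{defi}[Structural Program]
A program with finitely many rules and symbols is \emph{structural} if every rule $\rho$ has the form
\[
f(c(x_1,\dots,x_k),y_1,\dots,y_m)\to\{p_j:r_j\}_j,
\]
where every occurrence of a symbol $g\sim f$ in an $r_j$ has only constructors above it and has one of the $x_i$ as its first argument. Let $M_{\rho,i}(g)$ be the expected number of subterms $g(x_i,\dots)$ in the right-hand side of $\rho$.
\end{defi}

\begin{thm}[Robustness of Structural Programs]\label{thm:complete}
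A structural program is robust iff there are numbers $v(f)\geq1$ for all $f\in\Sigma_D$ such that
\begin{equation}\label{eq:lp}
v(f)\;\geq\;\sum_{g\sim f}M_{\rho,i}(g)\cdot v(g)\qquad\text{for all $f$-rules $\rho$ and all $i$}.
\end{equation}
For rational probabilities, this is decidable in polynomial time. If it fails, then the union with some finite \AST{} generator is not \AST.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:lp} holds. We add the components $F$ of the call graph from the bottom up. Let $\PP_1$ be the rules of $F$ and let $\PP_0$ be the earlier rules, which are robust by induction. With the copy bound $\infty$ for all defined symbols, $\PP_1$ is flat and each recursive call is listed once. By Thm.~\ref{thm:context}, we may pass to $\PP_1^\sharp$.

Set $\kappa(f,1)=v(f)$ for $f\in F$, give the arguments of constructors the weight $1$, and let all other weights be $0$. Then $\kappa$ covers $F$, the usable rules are $\PP_1^\sharp$, and they are balanced by \eqref{eq:lp}. Let $N\geq1$ bound the number of recursive calls in each right-hand side term. Interpret $f\in F$ as $x_1+1$, $\f{com}_m$ as a sum, the original constructors as $N\cdot(x_1+\dots+x_k+1)$, and everything else as $0$. Every step of the slice on a filtered term strictly decreases this natural number in all branches. So Thm.~\ref{thm:slice} applies with $\RA=\PP_1^\sharp$.

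Conversely, suppose that \eqref{eq:lp} has no solution on some component $F$. For $v\in[0,\infty)^F$, let $(Tv)(f)$ be the maximum of the right-hand sides of \eqref{eq:lp} for $f$, where $\max\emptyset=0$. By Brouwer's theorem, $v\mapsto(v+Tv)/\|v+Tv\|_1$ has a fixed point $v$ in the unit simplex. So $Tv=\lambda v$ for some $\lambda\geq0$. If $v(f)=0$, then $v(g)=0$ for all $g\in F$ called by $f$. Since $F$ is strongly connected, all entries of $v$ are therefore positive. We have $\lambda>1$, as otherwise a multiple of $v$ would solve \eqref{eq:lp}.

For each $f\in F$, choose a rule $\rho_f$ and an index $i_f$ that attain the maximum. Let $c_f$ be the constructor in the pattern of $\rho_f$, and fix $\theta$ with $1/\lambda<\theta<1$. Let $\GG$ have the constants $\f{b},\f{e}$ and, for each $f\in F$, the rule
\[
\f{b}\to\{\theta:c_f(\f{e},\dots,\f{e},\f{b},\f{e},\dots,\f{e}),\ 1-\theta:\f{e}\}
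\]
with $\f{b}$ in argument $i_f$. This finite generator is \AST. In a subterm $f(\f{b},\dots)$, apply the generator rule for $f$ and, if its first branch is taken, apply $\rho_f$. This creates subterms $g(\f{b},\dots)$ with $g\in F$ at parallel positions. Repeating this yields a multi-type Galton--Watson process with bounded offspring, whose mean matrix maps $v$ to $\theta\lambda v$. Its generating function $\Psi$ satisfies
\[
\Psi(\mathbf{1}-\delta v)=\mathbf{1}-\delta\theta\lambda v+O(\delta^2)\leq\mathbf{1}-\delta v
\]
for small $\delta>0$. As $\Psi$ is monotonic, the vector $\lim_n\Psi^n(\mathbf{0})$ of extinction probabilities is at most $\mathbf{1}-\delta v$. So the union with $\GG$ is not \AST. Finally, \eqref{eq:lp} is a linear program of polynomial size.
\end{proof}

\subsection{The Restrictions Cannot be Dropped}

Cor.~\ref{cor:usable} fails if constructors may have coefficients greater than $1$. Indeed, the $\f{f}$-rule of Counterex.~\ref{cex:lazy} decreases strictly for $\Pol(\f{f})=x_1$, $\Pol(\f{c})=x_1+x_2$, and $\Pol(\f{s})=2x_1+1$. The next two examples show that linearity is needed as well.

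\begin{cex}[Maxima are Unsound]
Consider the non-overlapping, tail recursive program
\[
\f{h}(\f{s}(x),y)\to\f{h}(x,x),\qquad \f{h}(\f{0},\f{s}(y))\to\f{h}(y,y).
\]
Both rules decrease strictly if $\f{h}$ is interpreted as the maximum and $\f{s}$ as $x_1+1$. The generator with the rules $\f{b}_n\to\{\frac1n:\f{0},\ \frac{n-1}{n}:\f{s}(\f{b}_{n+1})\}$ for $n\geq2$ is \AST, since $\prod_{n\geq m}\frac{n-1}{n}=0$ for all $m\geq2$. But $\f{h}(\f{b}_n,\f{b}_n)$ reaches $\f{h}(\f{b}_{n+1},\f{b}_{n+1})$ unless both arguments become $\f{0}$. So $\f{h}(\f{b}_2,\f{b}_2)$ can diverge with probability $\prod_{n\geq2}(1-\frac1{n^2})=\frac12$.
\end{cex}

\begin{cex}[Multilinear Interpretations are Unsound]
The rule
\[
\f{f}(\f{c}(x,y),\f{c}(u,z))\to\f{k}(\f{f}(x,u),\f{f}(x,z),\f{f}(y,u),\f{f}(y,z))
\]
decreases strictly if $\f{f}$ is interpreted as $x_1x_2$, $\f{c}$ as $x_1+x_2+1$, and $\f{k}$ as a sum. For $n\geq2$, let $p_n=\frac{n+1}{2n}$ and $\f{b}_n\to\{p_n:\f{c}(\f{b}_{n+1},\f{b}_{n+1}),\ 1-p_n:\f{0}\}$.

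The probability $s_n$ that $\f{b}_n$ generates an infinite tree satisfies $ns_n=(n+1)s_{n+1}(1-s_{n+1}/2)$. If some $s_m$ were positive, we would get $\frac1{ns_n}\geq\frac1{(n+1)s_{n+1}}+\frac1{2(n+1)}$ for all $n\geq m$. This contradicts the divergence of the harmonic series. So the generator is \AST.

However, $\f{f}(\f{b}_n,\f{b}_n)$ yields four copies of $\f{f}(\f{b}_{n+1},\f{b}_{n+1})$ with probability $p_n^2$. Starting with $n=2$, the number $Z_n$ of calls on level $n$ has the mean $m_n=n^2/4$. The $n$-th increment of the martingale $Z_n/m_n$ has a variance of at most $4/m_n$, which is summable. So the martingale converges in $L^2$ to a limit with mean $1$, and the union is not \AST.
\end{cex}

Finally, Thm.~\ref{thm:power} fails for weights between $0$ and $1$.

\begin{cex}[Small Weights are Unsound]
Consider the program
\[
\f{f}(\f{s}(x))\to\f{c}(\f{f}(\f{half}(x)),\f{f}(\f{half}(x))),\qquad \f{half}(\f{s}(\f{s}(x)))\to\f{s}(\f{half}(x)).
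\]
It terminates, as shown by interpreting $\f{f}$, $\f{c}$, $\f{half}$, $\f{s}$ as $x_1$, $x_1+x_2$, $x_1+1$, $4x_1+4$. It would be balanced with $\kappa(\f{half},1)=\frac12$. Add the \AST{} generator $\f{b}_n\to\{\frac34:\f{s}^{2^n}(\f{b}_{n+1}),\ \frac14:\f{0}\}$ for $n\geq0$. Then $\f{f}(\f{half}^n(\f{b}_n))$ yields two copies of $\f{f}(\f{half}^{n+1}(\f{b}_{n+1}))$ with probability $\frac34$, so the union is not \AST.
\end{cex}

\section{Related Work}\label{sec:related}

The closest work is \cite{KG25a}, from which we took the setting, the question on hierarchical unions, and the systems in Counterex.~\ref{cex:lazy} and~\ref{cex:context}. Its parallel execution lemma already shows that symbols without rules preserve \AST. The frameworks of \cite{KG24,KG25b} are incomparable with our results, since they also handle non-left-linear rules and offer finer dependency graphs and transformations. Automatic methods to disprove \AST{} are developed in \cite{KNSG26}.

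Several of our definitions have non-probabilistic ancestors. Compatible programs are the composable constructor systems of \cite{MT93}. Restrictions on the nesting of recursive calls in hierarchical unions go back to \cite{Der95,KR95}. Robustness is a probabilistic analogue of universal computability \cite{GHKV24}, and it plays the role that $\mathcal{C}_\varepsilon$-termination plays in \cite{Gra94,Ohl94,Urb04}. Our weights resemble the subterm coefficients of \cite{LW07}, and filtering is from \cite{AG00}. Apart from their multiplicities, call rules are dependency tuples \cite{NEG13,KG23}. The combination of a weak decrease in expectation with a strict decrease in one branch is from \cite{MMKK18,KG23}.

On the probabilistic side, describing extinction probabilities of controlled branching processes by least fixed points is standard, see, e.g., \cite{ESY20}. Comparing particle systems via generating functions is also an established technique \cite{JJ18,Hut20}. In contrast to these comparisons, the Copying Lemma has to handle copies that are made at adaptively chosen times and in a correlated way. Its ordinal ranks are needed because a generator may offer infinitely many choices.

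\section{Conclusion}\label{sec:concl}

For left-linear constructor systems, we identified robustness as the property that makes full \AST{} modular. We showed that it follows from \AST{} if the rules are non-duplicating in expectation for suitable weights. We also gave conditions under which it can be established for hierarchical unions module by module, using only usable rules. For structural programs, these conditions are exact. In general, we have only shown that they are sufficient, and we have not implemented them. The following questions remain:
\begin{itemize}
\item Can left-linearity be removed from Thm.~\ref{thm:power} and~\ref{thm:robust}?
\item Can contexts be removed as in Thm.~\ref{thm:context} if recursive calls are nested?
\item Which additional conditions yield corresponding results for finite expected runtime?
\end{itemize}

\appendix
\section{Missing Proofs}\label{app}

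\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Given RSTs $\T_i$ for the $t_i$, execute $\T_1$ inside $t$, attach $\T_2$ at each of its leaves, and so on. The run of the resulting RST is finite with probability $\prod_i|\T_i|$. This proves the inequality and the claim on subterms. If a reduct of $t$ has an RST $\T$ with $|\T|<1$, then attaching $\T$ to the step from $t$ shows that $t$ is not \AST.

(ii) A run with finitely many $X$-nodes and infinitely many $Y$-nodes has a suffix that is a run of some $\T_v^X$ with infinitely many $Y$-nodes. For each $v$, this event has probability $0$, and there are only countably many nodes.

(iii) Generate the run by choosing one child of every inner node independently according to the edge probabilities. Fix the choices at all silent nodes. Delete the branches that were not chosen there and contract the remaining silent edges, where an infinite silent path becomes a leaf. Under $\varphi$, the result is a $\QQ$-RST whose run is generated by the remaining choices. This run a.s.\ has finitely many $\RA$-steps. Fubini's theorem yields the claim.
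\end{proof}

\subsection{Proofs for Section~\ref{sec:copy}}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Fix $\varepsilon>0$ and let $\varepsilon_n=\varepsilon\cdot2^{-n-1}$. The proof has three steps.

\medskip\noindent\textbf{1.\ We approximate the termination probabilities.}
For $q:B\to[0,1]$ and a data term $r$, let $q^r=\prod_{b\in B}q(b)^{|r|_b}$, where $0^0=1$. Define the monotonic operator
\[
\Phi(q)(b)=\inf\Bigl\{\textstyle\sum_jp_j\cdot q^{r_j}\;\Big|\;b\to\{p_j:r_j\}_j\in\GG\Bigr\},\qquad\text{where }\inf\emptyset=1.
\]
For all ordinals $\alpha$, let $q_\alpha=\Phi(q_{<\alpha})$, where $q_{<\alpha}=\sup_{\beta<\alpha}q_\beta$ and $q_{<0}=0$. This sequence is non-decreasing. So for cardinality reasons, there is an ordinal $\gamma$ with $q_\gamma=q_{\gamma+1}=\Phi(q_\gamma)$.

We claim that $\tau_\GG(b)\leq q_\gamma(b)$ for all $b\in B$. Build a $\GG$-RST from $b$ whose leaves are exactly the nodes with normal forms. At depth $n$, rewrite any reducible constant $b'$ with a rule that satisfies $\sum_jp_j\cdot q_\gamma^{r_j}\leq q_\gamma(b')+\varepsilon_n$. Let $t_n$ be the term of the run after $n$ steps, where the run stays at a leaf once it reaches one. Then $\IE[q_\gamma^{t_{n+1}}]\leq\IE[q_\gamma^{t_n}]+\varepsilon_n$. Moreover, $q_\gamma^t=1$ for normal forms $t$. So the probability of reaching a leaf within $n$ steps is at most $q_\gamma(b)+\varepsilon$ for all $n$. As this argument works for every $\varepsilon>0$, the claim follows.

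\medskip\noindent\textbf{2.\ We assign ranks to the tokens.}
Proceeding from the root of the token tree, we give each token $o$ an ordinal rank $\alpha(o)$ and declare some nodes to have \emph{failed}. Descendants of failed nodes have failed as well, and their tokens need no ranks. Let $Z_v=0$ for failed nodes $v$, and otherwise let
\[
Z_v=\prod_{o\in I_v}q_{\alpha(o)}(b(o))^{w(o)}.
\]
The tokens at the root get the rank $\gamma$. Successors of tokens that are not active inherit their rank. We ensure that every inner node $v$ at depth $n$ satisfies
\begin{equation}\label{eq:sub}
\textstyle\sum_jp_j\cdot Z_{v_j}\;\geq\;Z_v-\varepsilon_n.
\end{equation}
This is trivial if $Z_v=0$.

Let $v$ be a copy node with $Z_v>0$, and let $h(o)=-\ln q_{\alpha(o)}(b(o))\in[0,\infty)$. Then $-\ln Z_v=\sum_ow(o)h(o)$. Successors of $o$ have the same value $h(o)$, and their expected total weight is at most $w(o)$. Hence, $\sum_jp_j\ln Z_{v_j}\geq\ln Z_v$. The convexity of the exponential function yields $\sum_jp_jZ_{v_j}\geq Z_v$.

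Now let $v$ be a generator node that has not failed. Let its active token $o$ have the type $b$, the weight $w$, and the rank $\alpha$, and let $b\to\{p_j:r_j\}_j$ be the applied rule. Write $Z_v=Y\cdot q_\alpha(b)^w$, where $Y$ is the product for the other tokens. Define
\[
\widetilde Z_j=Y\cdot\prod_{o'\in I_{v_j}\text{ successor of }o}q_{<\alpha}(b(o'))^{w(o')}.
\]
By the bound on the weights in Def.~\ref{def:token} and since $q_{<\alpha}\leq1$, we have $\widetilde Z_j\geq Y\cdot(q_{<\alpha}^{r_j})^w$. As $w\geq1$, Jensen's inequality gives
\[
\sum_jp_j\widetilde Z_j\;\geq\;Y\cdot\Bigl(\sum_jp_j\cdot q_{<\alpha}^{r_j}\Bigr)^w\;\geq\;Y\cdot q_\alpha(b)^w\;=\;Z_v.
\]
If $\alpha=0$, we declare $v_j$ to have failed iff $o$ has a successor in $I_{v_j}$. Then $Z_{v_j}=\widetilde Z_j$ for all $j$. If $\alpha>0$, we give all successors of $o$ the same rank $\beta<\alpha$. There are only finitely many of them, and $q_\beta$ increases to $q_{<\alpha}$. So by continuity, we can choose $\beta$ such that $Z_{v_j}\geq\widetilde Z_j-\varepsilon_n$ for all $j$. In both cases, \eqref{eq:sub} holds.

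Let $Z_n$ be the value after $n$ steps of the run, again staying at leaves. By \eqref{eq:sub}, $\IE[Z_n]\geq Z_0-\varepsilon$ for all $n$. We have $Z_n\leq1$, and $Z_n=0$ after a failure. Together with Step~1, the probability that the run never fails is therefore at least
\[
Z_0-\varepsilon\;\geq\;\prod_{o\in I}\tau_\GG(b(o))^{w(o)}-\varepsilon.
\]

\medskip\noindent\textbf{3.\ Almost every run that never fails has finitely many generator nodes.}
Call a token \emph{new} if it is at the root or is the successor of an active token. The \emph{copies} of a new token $o$ are $o$ itself and, recursively, all successors of those copies that are not active. Every token is a copy of exactly one new token and has the same rank as that token.

Fix a new token $o$ and condition on the run passing through its node. From this node on, let $S_n$ be the total weight of the copies of $o$ at depth $n$ of the run, plus the number of its copies that were active earlier in the run. At a copy node, $S_n$ does not increase in expectation. At a generator node, it is unchanged or changes by $1-w\leq0$, where $w$ is the weight of the active token. So the expected number of active copies of $o$ is at most $w(o)$, and this number is a.s.\ finite. The tree has only countably many tokens. Hence, almost surely, every new token of the run has finitely many active copies.

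Consider such a run that never fails. Arrange its generator nodes in a forest, where $u$ is the parent of $u'$ if the active token of $u'$ is a copy of a successor of the active token of $u$. This forest has finitely many roots and is finitely branching. The rank of the active token strictly decreases along each edge, so there is no infinite path. By K\"onig's Lemma, the forest is finite.

Since $\varepsilon>0$ was arbitrary, Steps~2 and~3 prove the lemma.
\end{proof}

\end{document}
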